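\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\Med}{Med}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sk}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathbf{Y}}

\title[Hard Thresholding at the Rayleigh Scale]{Off-Grid Hard Thresholding at the Rayleigh Scale and the Reflection Group of an Array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a sum of plane waves of frequency $\kappa$ from its values on a surface in $\R^3$, when the incident directions are separated by a large constant multiple of $1/\kappa$. For a surface made of finitely many flat faces with algebraic normals, recovery is stable, uniformly in $\kappa$ and in the number of waves, if and only if the face reflections generate a dense subgroup of $O(3)$. The cube is the only Platonic solid that fails. For a smooth closed surface, such as the sphere, the same stability holds provided the directions avoid a fixed cap. In these stable cases, an off-grid variant of structured iterative hard thresholding recovers $k$ waves at a linear rate, with high probability, from $O(k\log^2(2k)\log\kappa)$ random detectors. The constants depend on the surface and the cap and are not explicit.
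\end{abstract}

\maketitle

\section{Introduction}
Iterative hard thresholding (IHT) is one of the simplest methods for sparse recovery \cite{BD}, and it adapts readily to prior information about the support \cite{BCDH}. Its use in wave problems is complicated by the fact that the unknown locations vary continuously. A coarse grid misrepresents the sources, while a fine grid produces nearly parallel columns in the sensing matrix.

Donato and Levinson \cite{DL} addressed this difficulty with a structured IHT algorithm combined with grid refinement. Their model problem is to find the directions and amplitudes of $k$ plane waves of frequency $\omega$ from the total field on a sphere of radius $R$. We write $\kappa=\omega R$. Their guarantees rest on restricted coherence, and they stop applying once the grid is fine \cite[Proposition 5.1]{DL}. Moreover, the coherence between directions at distance $\Delta$ decays only like $1/(\kappa\Delta)$. With this bound, the condition of \cite[Corollary 3.6]{DL} asks for $\kappa\Delta\gtrsim k$, which leaves room for about $\kappa^{2/3}$ sources.

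One would like to reach the Rayleigh scale, where $\kappa\Delta$ is a constant and there can be on the order of $\kappa^2$ sources. It is not clear that the problem is stable at this scale for any algorithm. A flat piece of the array cannot distinguish a wave from its mirror image, so distant directions are coupled. On the surface of a cube, eight well separated waves can cancel exactly.

In this paper we determine which polyhedral arrays with algebraic normals reach the Rayleigh scale. They are exactly those whose face reflections generate a dense subgroup of $O(3)$ (Theorem \ref{thm:class}). For general normals, density is necessary and a spectral gap is sufficient. We also show that every smooth closed array, including the sphere of \cite{DL}, reaches this scale if the sources avoid a known cap, which may be arbitrarily small but is fixed (Corollary \ref{cor:stable}). Both positive results are constructive. A modified structured IHT algorithm converges linearly from the zero initial guess to the off-grid solution, up to a constant multiple of the noise (Theorem \ref{thm:main}). It needs only an upper bound $k$ on the number of sources, allows arbitrary complex amplitudes, and uses a number of random detectors that is linear in $k$ up to logarithms.

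The proof has two main parts. A median of nine beamformers on one face measures the sum of the sources near a direction and near its mirror image. We then add such measurements with alternating signs along a random sequence of reflections. The sum telescopes, and the spectral gap shows that the last direction in the sequence rarely carries a source.

Several earlier results are close to ours. Gr\"ochenig and Jaming \cite[Theorem 4.2]{GJ} proved that a measure on the sphere is determined by its Fourier transform on hyperplanes through the origin exactly when their reflections generate an infinite group. The mirror identity \eqref{eq:mirror} is also the basis of their work, which concerns uniqueness at one frequency. An instability for harmonic functions, derived from Dirichlet's approximation theorem, appears in \cite{FGJ}. Bourgain and Rudnick \cite{BR} obtained uniform lower bounds on curved analytic surfaces when the wave vectors are lattice points, of which there are at most $\kappa^{1+o(1)}$. For the spherical array, Fannjiang and Nguyen \cite{FN} proved frame bounds when $\kappa\Delta\gtrsim k^{2/3}$, for point clouds that need not lie on a sphere. Recovery at the Rayleigh scale is known from low Fourier coefficients \cite{CF}, from a random subset of them \cite{TBSR}, and from low spherical harmonic coefficients \cite{BDF}. A spherical array supplies the latter only after multiplication by Bessel factors that can vanish.

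Some of our tools are borrowed. Peak selection with exclusion zones is from \cite{DB,FL}, superdirective beamformers go back at least to \cite{TdF}, and medians are a standard way to discard collisions \cite{CCF}. The use of expansion on small sets is analogous to expander codes \cite{SS}. A spectral gap for rotations was used to control Euclidean isometries acting on frequency spheres in \cite{LV}. The two substantial results that we quote are a sampling inequality from \cite{BDJR} and the spectral gap theorem of \cite{BS,BG}.

Section \ref{sec:setup} describes the problem and the algorithm. Section \ref{sec:analysis} proves convergence, given a back-projection that is constructed in Section \ref{sec:back}. Polyhedral arrays are classified in Section \ref{sec:poly}, and Section \ref{sec:disc} lists what remains open.

\section{Background and the Off-Grid Algorithm}
\label{sec:setup}
We write $S^2$ for the unit sphere and $\Sk=\kappa S^2$. All distances are Euclidean distances in $\R^3$. A set is $D$-separated if distinct points are at distance at least $D$. For $s\le2\kappa$, a cap of radius $s$ on $\Sk$ has area $\pi s^2$. Hence, for $D\le\kappa$, a $D$-separated subset of $\Sk$ has at most $16\kappa^2/D^2$ points.

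\subsection{Inverse Source Problem}
A source is a finite sum $x=\sum_ja_j\delta_{\xi_j}$ with wave vectors $\xi_j\in\Sk$ and nonzero amplitudes $a_j\in\C$. Its field, and its action on a function $\Psi$, are
\[
u_x(r)=\sum_ja_je^{\ii r\cdot\xi_j}\ ,\qquad \langle x,\Psi\rangle=\sum_ja_j\Psi(\xi_j)\ .
\]
We call $x$ $D$-separated if its support is. The directions $\xi_j/\kappa$ are then $D/\kappa$-separated.

The array is a surface $\Gamma$ in the closed unit ball. Let $\sigma$ be its area measure, normalized to have mass one, and let $\|\cdot\|_\Gamma$ be the norm of $L^2(\sigma)$. Detectors $r_1,\dots,r_M\in\Gamma$ record
\[
b=Ax^*+\epsilon\ ,\qquad (Ax)_m=u_x(r_m)\ ,
\]
where $x^*$ is the true source and $\epsilon$ is noise. We put $\|b\|_M^2=M^{-1}\sum_m|b_m|^2$, and use the same notation for the samples of a function.

To compare two $3$-separated sources $x$ and $y$, match an atom $a\delta_\xi$ of $x$ with an atom $a'\delta_{\xi'}$ of $y$ whenever $|\xi-\xi'|\le1$. Every atom has at most one match. The \emph{cost} of a matched pair is $|a-a'|+|a||\xi-\xi'|$, and the cost of an unmatched atom is the modulus of its amplitude. Let $d(x,y)$ be the $\ell_2$ norm of all these costs. Then $d(x,0)=\|a\|_2$, and $d(x,y)=0$ only if $x=y$.

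\begin{definition}
The array $\Gamma$ \emph{resolves} a set $\Omega\subseteq S^2$ if there are constants $D\ge3$ and $C$ such that
\begin{equation}
\label{eq:resolve}
d(x,y)\le C\|u_x-u_y\|_\Gamma
\end{equation}
for all $\kappa\ge D$ and all $D$-separated sources $x,y$ supported in $\kappa\Omega$.
\end{definition}
For $y=0$ this is an Ingham-type inequality $\|a\|_2\le C\|u_x\|_\Gamma$. Such an inequality cannot hold at a smaller scale of separation, since the field of $\delta_\xi-\delta_{\xi'}$ is at most $|\xi-\xi'|$ on $\Gamma$.

\subsection{Detector Geometries}
\label{sec:geom}
For a unit vector $\nu$, let $Q_\nu\xi=\xi-2(\nu\cdot\xi)\nu$. A \emph{polyhedral array} is a union of planar polygons $\Gamma_1,\dots,\Gamma_L$ of positive area, any two of which meet in a set of zero area. It need not be closed or connected. Let $\Gamma_i$ lie in the plane $r\cdot\nu_i=h_i$, where $|\nu_i|=1$ and $|h_i|\le1$. Put $Q_i=Q_{\nu_i}$, and let $G\subset O(3)$ be the group generated by $Q_1,\dots,Q_L$. We have
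\begin{equation}
\label{eq:mirror}
e^{\ii r\cdot\xi}=e^{2\ii h_i\nu_i\cdot\xi}\,e^{\ii r\cdot Q_i\xi}\qquad\text{for } r\in\Gamma_i\ .
\end{equation}
The array has a \emph{spectral gap} if, for some $c>0$,
\begin{equation}
\label{eq:gap}
\sum_{i=1}^L\|f-f\circ Q_i\|_{L^2(S^2)}\ge c\|f\|_{L^2(S^2)}\qquad\text{whenever }\int_{S^2}f=0\ .
\end{equation}

The Lie algebra of the closure of $G$ has dimension $0$, $1$ or $3$. Accordingly, $G$ is finite, or preserves a line, or is dense in $O(3)$. In the first two cases there is a nonconstant invariant function on $S^2$. Thus a spectral gap implies that $G$ is dense.

Until Section \ref{sec:poly} we work in one of two settings.
\begin{itemize}
\item[(A)] $\Gamma$ is a polyhedral array with a spectral gap, and $\Omega=S^2$.
\item[(B)] $\Gamma$ is a smooth compact embedded surface without boundary, and $\Omega=\{\theta\in S^2:|\theta-\theta_0|\ge2\alpha\}$ for a given $\theta_0\in S^2$ and $0<\alpha<1$.
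\end{itemize}
The letter $C$ denotes constants that depend only on $\Gamma$ and $\Omega$.

\subsection{Off-Grid Structured IHT}
Let $12\le D\le\kappa$, and let $1\le k\le16\kappa^2/D^2$ be an integer. The true source lies in the class $\X$ of $D$-separated sources on $\kappa\Omega$ with at most $k$ atoms. The iterates lie in the larger class $\X'$ of $D/4$-separated sources with at most $k$ atoms, each within distance $1/2$ of $\kappa\Omega$.

The algorithm uses one fixed grid $\Y$, a maximal $1/4$-separated subset of $\kappa\Omega$. Off-grid positions are read from local moments. Fix a smooth function $\chi:\R^3\to[0,1]$ that equals $1$ for $|v|\le1/2$ and $0$ for $|v|\ge1$. Define
\[
\phi(v)=\big(\chi(2v),\ \chi(v),\ v\chi(v)\big)\in\R^5\ ,\qquad (Wx)_\zeta=\langle x,\phi(\cdot-\zeta)\rangle\quad(\zeta\in\Y)\ .
\]
For $z\in(\C^5)^{\Y}$ we write $z_\zeta=(z^0_\zeta,z^1_\zeta,z^2_\zeta)\in\C\times\C\times\C^3$. Let $\|z\|_{(2k)}$ be the largest $\ell_2$ norm of the restriction of $z$ to at most $2k$ grid points.

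The thresholding operator $\mathcal H_k$ finds its own index sets and keeps one atom in each. It selects an available grid point $\zeta$ with the largest $|z^0_\zeta|$ and deletes all grid points within distance $D/3$ of it. This is repeated until $k$ points have been selected or none is available. Each selected $\zeta$ with $z^1_\zeta\ne0$ contributes an atom of amplitude $z^1_\zeta$. This atom is placed at a point of the cap $\{\eta\in\Sk:|\eta-\zeta|\le1/2\}$ nearest to $\zeta+\operatorname{Re}(z^2_\zeta/z^1_\zeta)$. Since $D/3-1\ge D/4$, the output belongs to $\X'$.

The adjoint $A^*$ of ordinary IHT is replaced by two operations. The first extends a residual $f\in\C^M$ to all of $\Gamma$ by a square-root lasso \cite{BCW}. For a parameter $K\ge1$, let
\[
\Phi c(r)=\sum_{\mathbf n\in\mathbb Z^3,\ |\mathbf n|\le2\kappa}c_{\mathbf n}e^{\ii\mathbf n\cdot r}\ ,\qquad J_f(c)=2\|f-\Phi c\|_M+K^{-1/2}\|c\|_1\ ,
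\]
and put $\mathcal If=\Phi\hat c$, where $\hat c$ minimizes $J_f$. The second is a nonlinear back-projection $\mathcal B:L^2(\Gamma)\to(\C^5)^{\Y}$, defined in Section \ref{sec:back}.

\begin{algorithm}[ht]
\SetAlgoLined
{\bf Input}: Detectors $r_1,\dots,r_M$, data $b$, upper bound $k$, parameters $D,K$\\
{\bf Output}: A source in $\X'$\\
$x^{(0)}=0$\\
\For{$t=0,1,2,\dots$}{
$f^{(t)}=\mathcal I(b-Ax^{(t)})$\\
$x^{(t+1)}=\mathcal H_k\big(Wx^{(t)}+\mathcal Bf^{(t)}\big)$
}
\caption{Off-Grid Structured IHT}
\label{algo}
\end{algorithm}

An iteration solves one convex problem in $O(\kappa^3)$ variables and evaluates $O(\kappa^2)$ fixed linear functionals of its solution. The remaining work consists of medians, weighted sums and the peak selection.

\section{Analysis of the Algorithm}
\label{sec:analysis}
\begin{theorem}
\label{thm:main}
In setting \textup{(A)} or \textup{(B)} there are constants $D$, $K_0$ and $C$, depending only on $\Gamma$ and $\Omega$, with the following property. Let $\kappa\ge D$ and $1\le k\le16\kappa^2/D^2$, and draw
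\[
M\ge Ck\log^2(2k)\log\kappa
\]
detectors independently from $\sigma$. Then, with probability at least $1-2e^{-M/(Ck)}$, Algorithm \ref{algo} with $K=K_0k$ satisfies
\begin{equation}
\label{eq:main}
d(x^*,x^{(t)})\le2^{-t}\|a\|_2+C\|\epsilon\|_M
\end{equation}
simultaneously for all $x^*=\sum_ja_j\delta_{\xi_j}\in\X$, all $\epsilon\in\C^M$ and all $t\ge0$.
\end{theorem}

At least $k$ detectors are needed even when the directions are known. The proof uses one estimate for each of the operators $\mathcal H_k$, $\mathcal I$ and $\mathcal B$.

\begin{lemma}
\label{lem:thresh}
For all $x\in\X$ and all $z$, we have $d(x,\mathcal H_kz)\le11\|z-Wx\|_{(2k)}$.
\end{lemma}

\begin{lemma}
\label{lem:interp}
Suppose $M\ge CK\log^2(2K)\log\kappa$ detectors are drawn independently from $\sigma$. With probability at least $1-2e^{-M/(CK)}$, for all $x\in\X$, $y\in\X'$ and $\epsilon\in\C^M$,
\[
\|\mathcal I(A(x-y)+\epsilon)-u_{x-y}\|_\Gamma\le C\big(\sqrt{k/K}+\kappa^{-1}\big)\,d(x,y)+4\|\epsilon\|_M\ .
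\]
\end{lemma}

\begin{proposition}
\label{prop:back}
In setting \textup{(A)} or \textup{(B)} there are constants $D_0$ and $C_0$ such that, for $\kappa\ge D\ge D_0$, the map $\mathcal B$ satisfies $\mathcal B0=0$ and
\[
\|\mathcal Bf-W(x-y)\|_{(2k)}\le\tfrac1{44}\,d(x,y)+C_0\|f-u_{x-y}\|_\Gamma
\]
for all $x\in\X$, $y\in\X'$ and $f\in L^2(\Gamma)$.
\end{proposition}

We prove the lemmas here and the proposition in Section \ref{sec:back}.

\begin{proof}[Proof of Lemma \ref{lem:thresh}]
Put $s=z-Wx$ and $N=\|s\|_{(2k)}$. Call a selected point a \emph{hit} if it is within distance $1/2$ of some $\xi_j$, and \emph{false} otherwise. Selected points are more than $4$ apart, so each $\xi_j$ has at most one hit. Call $j$ \emph{missed} if it has none.

Let $\zeta$ be a hit for $j$, and put $v=\xi_j-\zeta$. Then $z^1_\zeta=a_j+s^1_\zeta$ and $z^2_\zeta=a_jv+s^2_\zeta$. If $z^1_\zeta=0$, the atom at $\xi_j$ is unmatched and costs at most $|s_\zeta|$. Otherwise it is matched to the output atom, whose position $\eta$ satisfies $|\eta-\xi_j|\le1$. By the nearest point property,
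\[
|z^1_\zeta||\eta-\xi_j|\le2|z^2_\zeta-vz^1_\zeta|=2|s^2_\zeta-vs^1_\zeta|\le3|s_\zeta|\ .
\]
As $|a_j|\le|z^1_\zeta|+|s_\zeta|$, the pair costs at most $5|s_\zeta|$. The costs from all hits therefore have $\ell_2$ norm at most $5N$.

For each missed $j$, choose $\zeta_j\in\Y$ within distance $1/4$ of $\xi_j$. Then $\zeta_j$ is not selected, and $(Wx)^0_{\zeta_j}=a_j$. We assign to the missed indices distinct false points $\zeta'_j$ with $|z^0_{\zeta_j}|\le|z^0_{\zeta'_j}|$. If $\zeta_j$ was deleted, let $\zeta'_j$ be the point that deleted it. This point is within $D/3+1/4$ of $\xi_j$, and hence farther than that from every other atom of $x$. So it is false and is used only once in this way. If some $\zeta_j$ was never deleted, then $k$ points were selected, and there are at least as many false points as missed indices. To such $j$ we assign any unused false points.

At a false point $(Wx)^0$ vanishes. Thus $|a_j|\le|s_{\zeta_j}|+|s_{\zeta'_j}|$, and the missed amplitudes have $\ell_2$ norm at most $\sqrt2N$.

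At a false point $\zeta$ we have $|z^1_\zeta|\le|s_\zeta|+|a_j|$, where the last term is present only if $|\xi_j-\zeta|\le1$. Such a $j$ is missed, and it occurs for only one $\zeta$. So the false amplitudes have $\ell_2$ norm at most $(1+\sqrt2)N$. Missed and false atoms can be matched only to each other, at a cost of at most $2|a_j|+|z^1_\zeta|$. Altogether,
\[
d(x,\mathcal H_kz)\le5N+2\sqrt2N+(1+\sqrt2)N\le11N\ .\qedhere
\]
\end{proof}

The following notation will be used repeatedly. Given $x\in\X$ and $y\in\X'$, write $e=x-y=\sum_qe_q$, where each of the at most $2k$ pieces $e_q$ comes from a matched pair or an unmatched atom. Let $\gamma_q$ be its cost, and let its \emph{anchor} $\eta_q$ be the position of one of its atoms. Then
\begin{equation}
\label{eq:costs}
\|\gamma\|_2=d(x,y)\ ,\qquad\|\gamma\|_1\le\sqrt{2k}\,d(x,y)\ .
\end{equation}
The anchors form a union of two $D/4$-separated sets. For a $C^1$ function $\Psi$, put $[\Psi]=|\Psi|+|\nabla_{\Sk}\Psi|$, where $\nabla_{\Sk}$ is the gradient along $\Sk$. The identity
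\[
a\Psi(\xi)-a'\Psi(\xi')=a\big(\Psi(\xi)-\Psi(\xi')\big)+(a-a')\Psi(\xi')
\]
and integration along the arc from $\xi'$ to $\xi$ give
\begin{equation}
\label{eq:piece}
|\langle e_q,\Psi\rangle|\le2\gamma_q\sup\big\{[\Psi](\eta):\eta\in\Sk,\ |\eta-\eta_q|\le1\big\}\ .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
We use \cite[Theorem 1.1]{BDJR} in the following form, where $c_0,c_1,\delta_0$ are absolute constants. Let $X_1,\dots,X_M$ be independent copies of a random vector $X\in\C^N$ with entries of modulus at most $1$. Let $T\subseteq\{c:\|c\|_1\le\sqrt K\}$ and $0<\delta<\delta_0$. If $M\ge c_0\delta^{-2}K\log(eN)\log^2(K/\delta)$, then with probability at least $1-2e^{-\delta^2M/K}$,
\[
\sup_{c\in T}\Big|\frac1M\sum_m|\langle c,X_m\rangle|^2-\mathbb E|\langle c,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{c\in T}\mathbb E|\langle c,X\rangle|^2\Big)\ .
\]
Apply this with $\langle c,X_m\rangle=\Phi c(r_m)$, so that $N\le C\kappa^3$. Take $T$ to be the set of $c$ with $\|c\|_1\le\sqrt K$ and $\|\Phi c\|_\Gamma=1$, and fix $\delta$ with $2c_1\delta\le3/4$. Then $\|\Phi c\|_M\ge1/2$ on $T$. By homogeneity,
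\begin{equation}
\label{eq:sample}
\|\Phi c\|_\Gamma\le2\|\Phi c\|_M+K^{-1/2}\|c\|_1\qquad\text{for all }c\ ,
\end{equation}
the inequality being trivial when $\|c\|_1\ge\sqrt K\|\Phi c\|_\Gamma$.

Fix $w\in C_c^\infty((-\pi,\pi)^3)$ equal to $1$ on the unit ball. The Fourier coefficients of $wu_e$ on this cube are $c_{\mathbf n}=\langle e,\hat w(\mathbf n-\cdot)\rangle$, where $\hat w$ is a Schwartz function. By \eqref{eq:piece},
\[
|c_{\mathbf n}|\le C\sum_q\gamma_q(1+|\mathbf n-\eta_q|)^{-5}\ .
\]
Let $c$ consist of the coefficients with $|\mathbf n|\le2\kappa$. From \eqref{eq:costs} and $k\le\kappa^2$,
\begin{equation}
\label{eq:trunc}
\|c\|_1\le C\sqrt k\,d(x,y)\ ,\qquad\sup_\Gamma|u_e-\Phi c|\le C\kappa^{-2}\|\gamma\|_1\le C\kappa^{-1}d(x,y)\ .
\end{equation}
With $f=Ae+\epsilon$, inequality \eqref{eq:sample} and the minimality of $\hat c$ give
\[
\|\Phi(\hat c-c)\|_\Gamma\le J_f(\hat c)+J_f(c)\le4\|\epsilon\|_M+4\sup_\Gamma|u_e-\Phi c|+2K^{-1/2}\|c\|_1\ .
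\]
The lemma now follows from \eqref{eq:trunc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:interp}, and put $d_t=d(x^*,x^{(t)})$. Every iterate lies in $\X'$. Lemma \ref{lem:thresh}, Proposition \ref{prop:back} and Lemma \ref{lem:interp} give
\begin{align*}
d_{t+1}&\le11\|\mathcal Bf^{(t)}-W(x^*-x^{(t)})\|_{(2k)}\\
&\le\Big(\tfrac14+CC_0\big(K_0^{-1/2}+D^{-1}\big)\Big)d_t+44C_0\|\epsilon\|_M\ .
\end{align*}
Choose $K_0$ and $D\ge D_0$ so that the coefficient of $d_t$ is at most $1/2$. Since $d_0=\|a\|_2$, iteration yields \eqref{eq:main}.
\end{proof}

\begin{corollary}
\label{cor:stable}
A polyhedral array with a spectral gap resolves $S^2$. A smooth closed array resolves the complement of any nonempty open cap.
\end{corollary}
\begin{proof}
Take $D=D_0$ and $k=\lfloor16\kappa^2/D^2\rfloor$, and let $x,y\in\X$. Lemma \ref{lem:thresh} applied to $y$ shows that $\mathcal H_kWy=y$. Apply the lemma to $x$ with $z=Wy$, and then Proposition \ref{prop:back} with $f=0$. This gives
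\[
d(x,y)\le11\|W(x-y)\|_{(2k)}\le\tfrac14d(x,y)+11C_0\|u_x-u_y\|_\Gamma\ .\qedhere
\]
\end{proof}

\section{Construction of the Back-Projection}
\label{sec:back}
\subsection{A Random Walk That Avoids Grazing}
A face resolves poorly the directions that are nearly parallel to it. In setting (A) we therefore need a spectral gap that does not use those reflections. For $\alpha>0$ and $1\le i\le L$, define
\[
p_i(\xi)=\frac1{2L}\min\Big\{1,\ \max\Big\{0,\ \frac{|\nu_i\cdot\xi|}{\alpha|\xi|}-1\Big\}\Big\}\ .
\]
Put $p_0=1-\sum_{i\ge1}p_i$, let $Q_0$ be the identity, and let $\mathcal Pf=\sum_{i=0}^Lp_i\cdot(f\circ Q_i)$. Since $p_i\circ Q_i=p_i$, the operator $\mathcal P$ is self-adjoint on $L^2(S^2)$. It fixes constants, and
\begin{equation}
\label{eq:dirichlet}
\int_{S^2}(f-\mathcal Pf)\bar f=\frac12\sum_{i=1}^L\int_{S^2}p_i|f-f\circ Q_i|^2\ .
\end{equation}
The right side lies between $0$ and $\|f\|_2^2$, so the spectrum of $\mathcal P$ lies in $[0,1]$.

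\begin{lemma}
\label{lem:walk}
In setting \textup{(A)} there are $\alpha,\lambda\in(0,1)$ such that $\|\mathcal Pf\|_2\le\lambda\|f\|_2$ for all $f\in L^2(S^2)$ of mean zero.
\end{lemma}
\begin{proof}
Suppose not, and consider $\alpha=1/j$. Let $Z_{ij}=\{\theta\in S^2:|\nu_i\cdot\theta|\le2/j\}$. By \eqref{eq:dirichlet} there are $f_j$ of mean zero and norm one such that
\begin{equation}
\label{eq:offband}
\int_{S^2\setminus Z_{ij}}|f_j-f_j\circ Q_i|^2\to0\qquad(1\le i\le L)\ .
\end{equation}
Along a subsequence, $|f_j|^2d\theta$ converges weakly to a probability measure $m$. Let $g$ be continuous, and split $\int(g\circ Q_i-g)|f_j|^2$ into the parts on and off $Z_{ij}$. The first part tends to zero because $|Q_i\theta-\theta|\le4/j$ on $Z_{ij}$. The second equals $\int_{S^2\setminus Z_{ij}}g\,(|f_j\circ Q_i|^2-|f_j|^2)$, which tends to zero by \eqref{eq:offband} and the Cauchy--Schwarz inequality.

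Hence $m$ is invariant under the dense group $G$, so it is the uniform measure. In particular it gives no mass to circles, and so $\int_{Z_{ij}}|f_j|^2\to0$. With \eqref{eq:offband}, this shows that $\|f_j-f_j\circ Q_i\|_2\to0$ for every $i$, contrary to \eqref{eq:gap}.
\end{proof}
In setting (A) we fix these values of $\alpha$ and $\lambda$. By scaling, the lemma also holds on $L^2(\Sk)$. In setting (B), $\alpha$ is already given. From now on $\kappa\ge2/\alpha$, and $\Sk'$ denotes the set of points of $\Sk$ within distance $2$ of $\kappa\Omega$.

\subsection{Views and Beamformers}
A \emph{view} with center $\xi=\kappa\theta\in\kappa\Omega$ is a piece $V\subset\Gamma$ that is a graph over a disc in $\theta^\perp$,
\[
r(t)=r_0+t+\psi(t)\theta\ ,\qquad t\in\theta^\perp,\ |t|<\rho\ ,\qquad\psi(0)=0\ .
\]
We use only the views described below. Each comes with a distance function $\ell_V$ and an operation $\varphi\mapsto\varphi^V$ on functions.

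In setting (A), there is a view $V_i(\xi)$ whenever $|\theta\cdot\nu_i|\ge\alpha$. Here $r_0$ is a fixed interior point of $\Gamma_i$, and $\psi(t)=-(t\cdot\nu_i)/(\theta\cdot\nu_i)$. The radius $\rho$ is a constant small enough that $V_i(\xi)\subset\Gamma_i$. We put
\begin{gather*}
\ell_V(\eta)=\min\{|\eta-\xi|,\ |\eta-Q_i\xi|\}\ ,\\
\varphi^V=\varphi+U_i\varphi\ ,\qquad U_i\varphi(\eta)=e^{2\ii h_i\nu_i\cdot\eta}\varphi(Q_i\eta)\ .
\end{gather*}
The operator $U_i$ is an involution.

In setting (B), there is one view $V(\xi)$, chosen so that the mirror image of $\xi$ falls in the empty cap. Let $\nu=(\theta-\theta_0)/|\theta-\theta_0|$. Then $Q_\nu\theta=\theta_0$ and $\nu\cdot\theta=|\theta-\theta_0|/2\ge\alpha$. Let $r_0$ maximize $r\cdot\nu$ on $\Gamma$, so that $\nu$ is normal to $\Gamma$ at $r_0$. By the implicit function theorem and compactness, the graph exists for a constant $\rho>0$, and each derivative of $\psi$ is bounded independently of $\theta$. After decreasing $\rho$, every point of $V$ has a unit normal $\nu'$ with $|\nu'-\nu|\le\alpha/8$. We put $\ell_V(\eta)=|\eta-\xi|$ and $\varphi^V=\varphi$.

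Call a family of views \emph{separated} if its centers are distinct and $1/4$-separated. For such a family, and for any $1/4$-separated set $Z\subset\R^3$, volume counting gives
\begin{equation}
\label{eq:schur}
\sup_V\sum_{\eta\in Z}(1+\ell_V(\eta))^{-4}\le C\ ,\qquad\sup_\eta\sum_V(1+\ell_V(\eta))^{-4}\le C\ .
\end{equation}

A \emph{window} is a smooth function $g$ with compact support in $\{|t|<\rho\}$. It defines a beamformer and a beam pattern,
\[
B_{V,g}f=\int g(t)e^{-\ii r(t)\cdot\xi}f(r(t))\,dt\ ,\qquad P_{V,g}(\eta)=\int g(t)e^{\ii r(t)\cdot(\eta-\xi)}\,dt\ .
\]
They are related by $B_{V,g}u_e=\langle e,P_{V,g}\rangle$.

\begin{lemma}
\label{lem:decay}
For every view $V$, window $g$ and $\eta\in\Sk'$,
\begin{equation}
\label{eq:decay}
[P_{V,g}](\eta)\le C\|g\|_{C^5}(1+\ell_V(\eta))^{-5}\ .
\end{equation}
For a separated family of views with windows $g_V$,
\begin{equation}
\label{eq:bessel}
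\Big(\sum_V|B_{V,g_V}f|^2\Big)^{1/2}\le C\max_V\|g_V\|_{C^5}\,\|f\|_\Gamma\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu'$ be the normal at $r(t)$, and let $\Pi$ be the orthogonal projection onto its orthogonal complement. In both settings $|\xi\cdot\nu'|\ge\alpha\kappa/2$. Choose $\xi'\in\{\xi,Q_{\nu'}\xi\}$ with $(\xi'\cdot\nu')(\eta\cdot\nu')\ge0$. Since $|\eta|=|\xi'|=\kappa$ and $\Pi\xi'=\Pi\xi$,
\[
\frac{\alpha\kappa}2|(\eta-\xi')\cdot\nu'|\le\big|(\eta\cdot\nu')^2-(\xi'\cdot\nu')^2\big|=\big||\Pi\xi|^2-|\Pi\eta|^2\big|\le2\kappa|\Pi(\eta-\xi)|\ .
\]
It follows that
\[
\min\{|\eta-\xi|,\ |\eta-Q_{\nu'}\xi|\}\le(1+4/\alpha)|\Pi(\eta-\xi)|\ .
\]
In setting (A) the left side is $\ell_V(\eta)$. In setting (B) we have $|Q_{\nu'}\theta-\theta_0|\le4|\nu'-\nu|\le\alpha/2$ and $|\eta/\kappa-\theta_0|\ge\alpha$. Hence $|\eta-Q_{\nu'}\xi|\ge\alpha\kappa/2\ge\alpha|\eta-\xi|/4$, and the left side is at least $\alpha\ell_V(\eta)/4$.

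The derivative of $r(t)$ does not shorten vectors. So the gradient of the phase $r(t)\cdot(\eta-\xi)$ has length at least $|\Pi(\eta-\xi)|\ge\ell_V(\eta)/C$. The higher derivatives of the phase vanish in setting (A) and are $O(\ell_V(\eta))$ in setting (B). Five integrations by parts bound $P_{V,g}$ as in \eqref{eq:decay}. Its gradient is an integral of the same form with amplitude $\ii r(t)g(t)$, so \eqref{eq:decay} follows.

For \eqref{eq:bessel}, assume $\|g_V\|_{C^5}\le1$, and let $\xi_V$ be the center of $V$. Write $B_{V,g_V}f=\int_\Gamma f\,\tilde g_Ve^{-\ii r\cdot\xi_V}d\sigma$, where $\tilde g_V$ is supported in $V$ and has $C^5$ norm at most $C$. The Gram matrix of these functionals has entries
\[
\int_\Gamma\tilde g_V\overline{\tilde g_{V'}}\,e^{\ii r\cdot(\xi_{V'}-\xi_V)}\,d\sigma\ .
\]
In setting (A) an entry is zero if the views lie on different faces. Every other entry equals $P_{V,g}(\xi_{V'})$ for a window with $\|g\|_{C^5}\le C$. By \eqref{eq:decay} and \eqref{eq:schur}, this Hermitian matrix has bounded absolute row sums. Its norm is therefore at most $C$.
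\end{proof}

\subsection{Medians of Beamformers}
A beam pattern can approximate a prescribed function near its center, at the price of large side lobes in an annulus. We construct nine patterns whose annuli are disjoint. A difference of two separated sources can spoil only four of them.

A \emph{test function of size $\Lambda$} for a view with center $\xi$ is a function $\varphi$ on $\R^3$ that is supported in $\{|\eta-\xi|\le1\}$ and has $\|\varphi\|_{C^2}\le\Lambda$.

\begin{lemma}
\label{lem:median}
For all $\Lambda,\tau>0$ there are $D_1$ and $C_1$ such that the following holds when $\kappa\ge D\ge D_1$. To each view $V$ and test function $\varphi$ of size $\Lambda$ one can assign windows $g_1,\dots,g_9$. Let $\Med_{V,\varphi}f$ be the median of the nine numbers $B_{V,g_m}f$, taken separately in the real and imaginary parts. Then
\[
\Big(\sum\big|\Med_{V,\varphi}f-\langle x-y,\varphi^V\rangle\big|^2\Big)^{1/2}\le\tau\,d(x,y)+C_1\|f-u_{x-y}\|_\Gamma
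\]
for all $x\in\X$, $y\in\X'$ and $f\in L^2(\Gamma)$. The sum runs over any separated family of views, each carrying one test function of size $\Lambda$.
\end{lemma}
\begin{proof}
Let $\delta>0$, to be chosen below. We construct radii $1=R_1<\dots<R_{10}$ and windows $g_m$ such that, for large $\kappa$, the function $\Psi_m=P_{V,g_m}-\varphi^V$ satisfies
\begin{equation}
\label{eq:pattern}
[\Psi_m](\eta)\le\delta(1+\ell_V(\eta))^{-4}
\end{equation}
for all $\eta\in\Sk'$ with $\ell_V(\eta)\le R_m+1$ or $\ell_V(\eta)\ge R_{m+1}-1$. The radii, the bounds on $\|g_m\|_{C^5}$ and the threshold for $\kappa$ will depend only on $\Gamma,\Omega,\Lambda,\delta$.

Suppose $R=R_m$ has been chosen, and put $\delta'=\delta(R+2)^{-4}/3$. Identify $\theta^\perp$ isometrically with $\R^2$, and let $\Sigma=[-R-1,R+1]^2$. Fix an even window $w\ge0$ of integral one, supported in $|t|\le1/(2R+2)$. Then $\check w(v)=\int w(t)e^{\ii t\cdot v}dt\ge1/2$ on $\Sigma$. For a polynomial $F$, the window $g=F(\ii\nabla)w$ has the pattern
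\[
P_{V,g}(\xi+v)=e^{\ii r_0\cdot v}F(v)\check w(v)\qquad(v\in\theta^\perp)\ .
\]
The functions $e^{-\ii r_0\cdot v}\varphi(\xi+v)/\check w(v)$ are uniformly bounded in $C^2(\Sigma)$. They thus form a precompact subset of $C^1(\Sigma)$, a space in which polynomials are dense. So we can choose $F$ from a finite list, independent of $\kappa$, $V$ and $\varphi$, such that $P_{V,g}-\varphi$ has $C^1$ norm at most $\delta'/2$ on $\xi+\Sigma$. Let $g_m$ be this window.

Because the list is finite, $\|g_m\|_{C^5}$ and $\|P_{V,g_m}-\varphi\|_{C^2(\R^3)}$ are uniformly bounded. A point $\eta\in\Sk$ with $|\eta-\xi|\le R+1$ is within $(R+1)^2/(2\kappa)$ of $\xi+\Sigma$. The normal to $\Sk$ at $\eta$ is within $(R+1)/\kappa$ of $\theta$. For large $\kappa$ we conclude that $[P_{V,g_m}-\varphi](\eta)\le\delta'$ at all such points. This proves \eqref{eq:pattern} for $\ell_V\le R+1$ in setting (B).

In setting (A), $U_i\varphi$ vanishes near these points for large $\kappa$, since $|\xi-Q_i\xi|\ge2\alpha\kappa$. So $[\Psi_m]\le\delta'$ there. By \eqref{eq:mirror}, $U_i\Psi_m=\Psi_m$. Hence $[\Psi_m](\eta)\le3[\Psi_m](Q_i\eta)$, which gives \eqref{eq:pattern} within distance $R+1$ of $Q_i\xi$ as well.

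In both settings $\varphi^V$ vanishes where $\ell_V>1$. By \eqref{eq:decay}, we can therefore choose $R_{m+1}\ge R_m+3$ so large that \eqref{eq:pattern} holds for $\ell_V\ge R_{m+1}-1$. This completes the construction.

Choose $D_1\ge8R_{10}$ above the thresholds for $\kappa$, and let $e=x-y$. An open ball of radius $R_{10}$ contains at most two anchors, so at most four anchors have $\ell_V(\eta_q)<R_{10}$. For at least five values of $m$, then, no anchor has $R_m\le\ell_V(\eta_q)<R_{m+1}$. For these $m$, the bound \eqref{eq:pattern} holds within distance $1$ of every anchor, because $\ell_V$ is $1$-Lipschitz. By \eqref{eq:piece},
\[
|B_{V,g_m}u_e-\langle e,\varphi^V\rangle|=|\langle e,\Psi_m\rangle|\le32\,\delta\sum_q\gamma_q(1+\ell_V(\eta_q))^{-4}\ .
\]
The median of nine real numbers lies between the smallest and the largest of any five of them. Consequently,
\[
|\Med_{V,\varphi}f-\langle e,\varphi^V\rangle|\le64\,\delta\sum_q\gamma_q(1+\ell_V(\eta_q))^{-4}+2\sum_{m=1}^9|B_{V,g_m}(f-u_e)|\ .
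\]
Take the $\ell_2$ norm over the family. By Schur's test and \eqref{eq:schur}, the first term contributes at most $C\delta\|\gamma\|_2$, where $C$ does not depend on $\delta$. We choose $\delta=\tau/C$. The second term is bounded by \eqref{eq:bessel}.
\end{proof}

\subsection{Telescoping Along the Walk}
We now define $\mathcal B$. Its five scalar components are treated in the same way. Fix one of them, and let $\varphi_\zeta$ be the corresponding component of $\phi(\cdot-\zeta)$.

In setting (B), put $(\mathcal Bf)_\zeta=\Med_{V(\zeta),\varphi_\zeta}f$.

In setting (A), fix an integer $n$. For a word $\mathbf i=(i_1,\dots,i_n)\in\{0,\dots,L\}^n$, start from $\zeta_0=\zeta$ and $\varphi_0=\varphi_\zeta$, and set
\[
\zeta_l=Q_{i_l}\zeta_{l-1}\ ,\qquad
\varphi_l=\begin{cases}\varphi_{l-1}&\text{if }i_l=0\ ,\\-U_{i_l}\varphi_{l-1}&\text{if }i_l\ne0\ ,\end{cases}
\qquad p_{\mathbf i}(\zeta)=\prod_{l=1}^np_{i_l}(\zeta_{l-1})\ .
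\]
The weights $p_{\mathbf i}(\zeta)$ sum to one. By induction, $\varphi_l(\eta)$ is a component of $\pm e^{\ii v\cdot\eta}\phi(O(\eta-\zeta_l))$ for some $O\in O(3)$ and $|v|\le2l$. So $\varphi_l$ is supported within distance $1$ of $\zeta_l$, and
\begin{equation}
\label{eq:growth}
\|\varphi_l\|_{C^1}\le Cn\ ,\qquad\|\varphi_l\|_{C^2}\le Cn^2\ .
\end{equation}
If $p_{\mathbf i}(\zeta)>0$ and $i_l\ne0$, then the view $V^{(l)}=V_{i_l}(\zeta_{l-1})$ exists. We put
\begin{equation}
\label{eq:B}
(\mathcal Bf)_\zeta=\sum_{\mathbf i:\ p_{\mathbf i}(\zeta)>0}p_{\mathbf i}(\zeta)\sum_{l:\ i_l\ne0}\Med_{V^{(l)},\varphi_{l-1}}f\ .
\end{equation}
The constants $n$, $\Lambda$ and $\tau$ are specified in the following proof.

\begin{proof}[Proof of Proposition \ref{prop:back}]
Clearly $\mathcal B0=0$. In setting (B), apply Lemma \ref{lem:median} to each of the five components, with $\Lambda=\|\phi\|_{C^2}$ and $\tau=1/220$.

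In setting (A), take $\Lambda=Cn^2$ as in \eqref{eq:growth}, and write $e=x-y$ and $d=d(x,y)$. At a step with $i_l\ne0$ we have $\varphi_{l-1}-\varphi_l=\varphi_{l-1}^{V^{(l)}}$. So every word of positive weight satisfies
\begin{equation}
\label{eq:tele}
\langle e,\varphi_\zeta\rangle=\sum_{l:\ i_l\ne0}\big\langle e,\varphi_{l-1}^{V^{(l)}}\big\rangle+\langle e,\varphi_n\rangle\ .
\end{equation}
Average \eqref{eq:tele} with the weights $p_{\mathbf i}(\zeta)$ and subtract it from \eqref{eq:B}. This writes $\mathcal Bf-We$ as a sum of median errors and a remainder.

For fixed $\mathbf i$ and $l$, the map $\zeta\mapsto\zeta_{l-1}$ is an isometry. The views $V^{(l)}$ that occur therefore form a separated family. By Lemma \ref{lem:median} and the triangle inequality, the median errors have total $\ell_2$ norm at most
\begin{equation}
\label{eq:mederr}
5n(L+1)^n\big(\tau d+C_1\|f-u_e\|_\Gamma\big)\ .
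\end{equation}

To bound the remainder, let $E_s(\eta)$ be the sum of the costs $\gamma_q$ with $|\eta_q-\eta|\le s$. By \eqref{eq:piece} and \eqref{eq:growth}, $|\langle e,\varphi_n\rangle|\le CnE_2(\zeta_n)$. The remainder at $\zeta$ is thus at most $Cn\,\mathcal P^nE_2(\zeta)$. For $D>24$, at most two terms contribute to $E_3$ at any point. So \eqref{eq:costs} gives
\[
\|E_3\|_{L^2(\Sk)}\le Cd\ ,\qquad\|E_3\|_{L^1(\Sk)}\le C\sqrt k\,d\ ,
\]
where the norms use unnormalized area.

Let $T\subseteq\Y$ have at most $2k$ points. The open caps of radius $1/8$ about them are disjoint and have area $\pi/64$. Their union $Z$ has area at most $k$. Write $Q_{\mathbf i}=Q_{i_n}\cdots Q_{i_1}$. If $\eta$ lies in the cap about $\zeta$, then
\[
E_2(Q_{\mathbf i}\zeta)\le E_3(Q_{\mathbf i}\eta)\ ,\qquad p_{\mathbf i}(\zeta)\le p_{\mathbf i}(\eta)+Cn/\kappa\ ,
\]
the latter because each $p_i$ is $C/\kappa$-Lipschitz on $\Sk$. Summing over words and integrating over the caps gives
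\[
\Big(\sum_{\zeta\in T}|\mathcal P^nE_2(\zeta)|^2\Big)^{1/2}\le C\|\mathcal P^nE_3\|_{L^2(Z)}+Cn(L+1)^n\kappa^{-1}d\ .
\]
Split $E_3$ into its mean and a function of mean zero. By Lemma \ref{lem:walk} and $k\le16\kappa^2/D^2$,
\[
\|\mathcal P^nE_3\|_{L^2(Z)}\le\lambda^n\|E_3\|_{L^2(\Sk)}+\frac{\sqrt k\,\|E_3\|_{L^1(\Sk)}}{4\pi\kappa^2}\le C(\lambda^n+D^{-2})\,d\ .
\]
Hence the remainder has $\|\cdot\|_{(2k)}$ norm at most
\begin{equation}
\label{eq:remerr}
Cn\big(\lambda^n+D^{-2}+n(L+1)^n\kappa^{-1}\big)\,d\ ,
\end{equation}
where $C$ does not depend on $n$ or $\tau$.

First choose $n$ so that $Cn\lambda^n\le1/132$. Next choose $\tau$ so that $5n(L+1)^n\tau\le1/132$, which fixes $D_1$ and $C_1$. Finally choose $D_0\ge\max\{D_1,25\}$ so that the last two terms of \eqref{eq:remerr} total at most $d/132$ when $\kappa\ge D\ge D_0$. Adding \eqref{eq:mederr} and \eqref{eq:remerr} proves the proposition.
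\end{proof}

\section{Classification of Polyhedral Arrays}
\label{sec:poly}
We call a normal \emph{algebraic} if it is parallel to a nonzero vector with algebraic entries.

\begin{theorem}
\label{thm:class}
Let $\Gamma$ be a polyhedral array, and consider the following statements.
\begin{enumerate}
\item[(i)] $\Gamma$ has a spectral gap.
\item[(ii)] $\Gamma$ resolves $S^2$.
\item[(iii)] The group $G$ is dense in $O(3)$.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}, and \textup{(ii)} implies \textup{(iii)}. If the normals are algebraic, the three statements are equivalent.
\end{theorem}
\begin{proof}
The first implication is Corollary \ref{cor:stable}.

Suppose that $G$ is not dense. By Section \ref{sec:geom}, it is finite or conjugate to a subgroup of $O(2)\times O(1)$. In either case it has an abelian subgroup of finite index, so it is amenable. Given $\delta>0$, F{\o}lner's criterion provides a finite nonempty set $F\subseteq G$ with
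\[
\#\{g\in F:Q_ig\notin F\}\le\delta^2\,\#F\qquad(1\le i\le L)\ .
\]
Since $G$ is countable, some $\theta\in S^2$ is fixed by no element of $G$ other than the identity. Let
\[
x=(\#F)^{-1/2}\sum_{g\in F}\det(g)\,\delta_{\kappa g\theta}\ .
\]
Then $d(x,0)=1$, and the separation of $x$ tends to infinity with $\kappa$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\kappa\to\infty$ along which all of the finitely many factors $e^{2\ii\kappa h_i\nu_i\cdot g\theta}$, $g\in F$, tend to $1$.

Consider $u_x$ on $\Gamma_i$ along this sequence. If both $g$ and $Q_ig$ lie in $F$, their amplitudes are opposite. By \eqref{eq:mirror}, the sum of their two waves tends to zero uniformly on $\Gamma_i$. At most $\delta^2\#F$ elements $g$ remain. The vectors $g\theta$ for these elements have distinct projections onto $\nu_i^\perp$, because two distinct unit vectors with the same projection are exchanged by $Q_i$. By the Riemann--Lebesgue lemma, the remaining waves are asymptotically orthogonal on $\Gamma_i$. Summing over the faces, $\limsup\|u_x\|_\Gamma\le\delta$. As $\delta$ is arbitrary, \eqref{eq:resolve} fails for every $D$ and $C$. Thus (ii) implies (iii).

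Finally, assume (iii) and that the normals are algebraic. We use the theorem of Bourgain and Gamburd \cite{BG}, in the form given in \cite[Theorem 1.2]{BS}. It states that if a symmetric probability measure on $SO(3)$ is supported on matrices with algebraic entries that generate a dense subgroup, then its averaging operator has norm $\lambda_0<1$ on the functions of mean zero in $L^2(SO(3))$. The same bound holds on the subrepresentation $L^2(S^2)$.

The products $Q_iQ_j$ have algebraic entries and generate the dense subgroup $G\cap SO(3)$. Apply the theorem to the law of $Q_iQ_j$ with $i,j$ independent and uniform. For $f$ of mean zero,
\[
(1-\lambda_0)\|f\|_2\le\frac1{L^2}\sum_{i,j}\|f-f\circ Q_iQ_j\|_2\le\frac2L\sum_i\|f-f\circ Q_i\|_2\ ,
\]
which is \eqref{eq:gap}.
\end{proof}

For algebraic normals, then, the sizes and positions of the faces affect only the constants. The criterion also differs from the uniqueness criterion of \cite{GJ}. Two faces that meet at an irrational multiple of $\pi$ generate an infinite group, but they preserve a line and so do not resolve $S^2$. The surface of a right prism fails for the same reason. Three faces can already be enough.

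\begin{corollary}
Suppose that a polyhedral array has three faces with algebraic, linearly independent normals, no two of which are perpendicular. Suppose also that the angle between two of these normals is not a rational multiple of $\pi$. Then the array has a spectral gap and resolves $S^2$. Among the surfaces of the five Platonic solids, only the cube does not resolve $S^2$.
\end{corollary}
\begin{proof}
The three reflections generate an infinite group. A line preserved by a reflection is parallel or perpendicular to its normal. No line is perpendicular to all three normals. A line parallel to one of them is neither parallel nor perpendicular to the others. So the group is dense, and the three faces satisfy \eqref{eq:gap} by Theorem \ref{thm:class}. Further faces only increase the left side of \eqref{eq:gap}.

The group of the cube is finite. In standard coordinates, each of the other four solids has algebraic normals that span $\R^3$, and no two of them are perpendicular. The tetrahedron, octahedron and icosahedron have two normals at an angle $\vartheta$ with $|\cos\vartheta|=1/3$. The dodecahedron has two with $|\cos\vartheta|=1/\sqrt5$. In each case $2\cos\vartheta$ is not an algebraic integer, so $\vartheta/\pi$ is irrational.
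\end{proof}

\section{Discussion and Future Works}
\label{sec:disc}
For polyhedral arrays with algebraic normals, stability at the Rayleigh scale is decided by the reflection group. Whenever it holds, it is attained by an off-grid thresholding algorithm with nearly the least possible number of detectors. Coherence alone does not reveal this. On a regular tetrahedron, the correlation between a non-grazing wave and each of its four mirror images tends to $1/4$ in modulus, so these correlations already add up to one.

The results are theoretical. The constants come from compactness arguments and from superdirective windows, and we expect them to be very large. We have not tested Algorithm \ref{algo} numerically, and we do not claim convergence for the unmodified grid refinement algorithms of \cite{DL}. Finding practical windows, and explicit constants for the tetrahedron, would be worthwhile.

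Two hypotheses remain to be understood. Algebraicity enters only through the spectral gap theorem. It could be dropped from Theorem \ref{thm:class} if every finitely generated dense subgroup of $SO(3)$ had a spectral gap, as is conjectured (see \cite{BS}). For the spherical array, we do not know whether the empty cap can be removed. A curved surface spreads the mirror image of a direction over a whole region, so the telescoping argument does not apply to it.

\end{document}
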